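# A Short Existence Proof for Cone-Henig Subgradients of Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yu's existence theorem for cone-Henig subgradients of a cone-convex set-valued map $F:X\to 2^Y$, at a Henig efficient point of $F(x_0)$, is proved by separating the origin from one convex subset of $X\times\mathbb R$. As in the original, $F$ is assumed to be lower semi-continuous at a point above $x_0$, or bounded above, or to have a selection continuous near $x_0$. In the bounded case $x_0$ is taken in the interior of the domain, which the original proof uses tacitly and which cannot be omitted. Strict convexity is not needed, and the ordering cone needs only a base, bounded or not.

**Keywords:** Set-valued mapping; Henig efficiency; Subgradient; Dilating cone; Separation.

**MR Subject Classification 2000:** 90C29, 90C46, 90C48

## 1. INTRODUCTION

Each notion of efficiency in vector optimization gives rise to a notion of subgradient. For weak efficiency the subject goes back to Tanino [1], and existence has been studied by Yang [2], Chen and Jahn [3], Peng, Lee, Rong and Yang [4], and Hernández and Rodríguez-Marín [5], among others. Li and Guo [6] worked with operators of the form $x\mapsto\varphi(x)p$, and Zălinescu [7] showed that their existence statement fails for lack of a continuity hypothesis. Proper efficiency in the sense of Henig [8] replaces the ordering cone by a dilated one; see Borwein and Zhuang [9] and Gong [10].

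Yu [11] considered Henig subgradients of the form $\varphi(x)p$, and his main result [11, Theorem 3.1] asserts their existence. His proof has six steps, preceded by a lemma on the interior of the epigraph. It supports the epigraph by a pair $(\varphi,\psi)\in X^*\times Y^*$. Strict convexity, boundedness of the base and a duality lemma from [10] are then invoked to make $\psi$ positive on a dilated cone.

We know of no later proof, but standard tools offer two shorter routes. One can dilate the cone and run the supporting hyperplane argument for weak subgradients in $X\times Y$. It then remains to show that $\psi$ is nonzero and positive on the interior of the cone, and to convert the scalar inequality into a vector one. Alternatively, one can scalarize $F$, check that the resulting function is convex, proper and continuous at $x_0$, and quote the scalar subdifferentiability theorem.

The proof below needs neither the multiplier $\psi$ nor a subdifferentiability theorem. The definition of a subgradient says that the graph of $\varphi$ misses a certain convex subset of $X\times\mathbb R$, and a hyperplane separating that set from the origin is already such a graph. The ingredients are classical. The set is the strict epigraph of a scalarization along $p$ of the kind due to Gerstewitz (see Gerth and Weidner [12]) and Pascoletti and Serafini [13], and the separation is the one familiar from real convex functions. Our contribution is only to arrange them so that the intermediate steps disappear.

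Section 2 fixes the notation and states the separation theorem, which is the only result quoted. Section 3 proves the existence theorem and compares it with the statement in [11]. Section 4 records an extension.

## 2. HENIG EFFICIENCY AND DILATING CONES

Throughout, $X$ and $Y$ are real locally convex spaces with topological duals $X^*$ and $Y^*$, and $D\subset Y$ is a convex cone with a base $B$. Thus $B$ is nonempty and convex, $0\notin\operatorname{cl}B$, and
$$D=\operatorname{cone}(B)=\{\lambda b:\lambda\ge0,\ b\in B\}.$$
Fix $g\in Y^*$ with $r=\inf g(B)>0$. Let $\Omega$ be the family of open convex circled neighborhoods of $0$ contained in $\{y:|g(y)|<r/2\}$. For $U\in\Omega$ write
$$D_U(B)=\operatorname{cone}(B+U),\qquad K_U=\operatorname{int}D_U(B).$$

Since $B+U$ is convex and contains $B$, the set $D_U(B)$ is a convex cone containing $D$. Hence $K_U$ is open and convex, and
$$\lambda K_U=K_U\quad(\lambda>0),\qquad K_U+D\subset K_U,\qquad D\setminus\{0\}\subset K_U. \tag{2.1}$$
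The two inclusions hold because $K_U+D$ and $\lambda(B+U)$, $\lambda>0$, are open subsets of $D_U(B)$.

**Definition 2.1.** (see Ref. [10]) A point $y_0$ of a set $C\subset Y$ is *Henig efficient*, written $y_0\in HE[C,B]$, if $(C-y_0)\cap(-K_U)=\emptyset$ for some $U\in\Omega$.

**Definition 2.2.** (see Ref. [11]) Let $F:X\to2^Y$ and $\operatorname{dom}(F)=\{x:F(x)\ne\emptyset\}$.

(1) $F$ is *$D$-convex* if, for all $x_1,x_2\in X$ and $\lambda\in(0,1)$,
$$\lambda F(x_1)+(1-\lambda)F(x_2)\subset F(\lambda x_1+(1-\lambda)x_2)+D.$$

(2) $F$ is *lower semi-continuous* at $(x_0,\hat y)$, where $\hat y\in F(x_0)$, if each neighborhood of $\hat y$ meets $F(x)$ for all $x$ in some neighborhood of $x_0$.

**Lemma 2.1.** (Hahn–Banach separation, see Ref. [14]) *Let $A$ be a convex subset of a real topological vector space, with $\operatorname{int}A\neq\emptyset$ and $0\notin A$. Then some continuous linear functional is positive on $\operatorname{int}A$ and nonnegative on $A$.*

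This is [14, Theorem 3.4(a)] for the sets $\operatorname{int}A$ and $\{0\}$, together with $A\subset\operatorname{cl}(\operatorname{int}A)$.

## 3. EXISTENCE OF CONE-HENIG SUBGRADIENTS

The next definition is given in [11] for $p\in\operatorname{int}D$. We allow any nonzero $p\in D$.

**Definition 3.1.** (see Ref. [11]) Let $y_0\in F(x_0)$ and $p\in D\setminus\{0\}$. The *$D$-Henig efficient subdifferential* $\partial_HF(x_0,y_0)_p$ consists of those $\varphi\in X^*$ for which
$$y_0-\varphi(x_0)p\in HE\Big[\bigcup_{x\in X}\big(F(x)-\varphi(x)p\big),B\Big].$$

By Definition 2.1, this means that for some $U\in\Omega$,
$$y_0+\varphi(x-x_0)p\notin F(x)+K_U\quad\text{for all }x\in X. \tag{3.1}$$

**Theorem 3.1.** *Let $F:X\to2^Y$ be $D$-convex, $y_0\in HE[F(x_0),B]$ and $p\in D\setminus\{0\}$. Assume one of the following.*

*$C_1$: $F$ is lower semi-continuous at $(x_0,\hat y)$ for some $\hat y\in F(x_0)$.*

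*$C_2$: $F(X)\subset a-D$ for some $a\in Y$, and $x_0\in\operatorname{int}\operatorname{dom}(F)$.*

*$C_3$: $F$ has a selection $f$ that is continuous on a neighborhood of $x_0$.*

*Then $\partial_HF(x_0,y_0)_p\neq\emptyset$.*

**Proof.** Replacing $F$ by $F(x_0+\cdot)-y_0$, we may assume $x_0=0$ and $y_0=0$. By Henig efficiency there is $K=K_U$ with $0\notin F(0)+K$. Put
$$A=\{(x,t)\in X\times\mathbb R:\ tp\in F(x)+K\}.$$
Then $(0,0)\notin A$. The set $A$ is convex, because $F$ is $D$-convex, $K$ is convex and $K+D\subset K$. By (3.1), it suffices to find $\varphi\in X^*$ whose graph misses $A$.

Let $z$ be $\hat y$, $a$ or $f(0)$, according as $C_1$, $C_2$ or $C_3$ holds. Since $p\in K$, we have $p-z/\tau\in K$ for some large $\tau>0$. The open set $\tau p-K$ then contains $z$, and hence $z-D$. In each of the three cases it therefore meets $F(x)$ for all $x$ in a neighborhood $W$ of $0$. As $p\in D$, this gives $W\times[\tau,\infty)\subset A$, so $(0,\tau+1)\in\operatorname{int}A$.

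Lemma 2.1 yields a continuous linear functional $\ell$ with $\ell\ge0$ on $A$ and $\ell(0,\tau+1)>0$. Dividing by $\ell(0,1)>0$, we may write $\ell(x,t)=t-\varphi(x)$ with $\varphi\in X^*$. Suppose that $(x,\varphi(x))\in A$. Since $F(x)+K$ is open, $(x,\varphi(x)-\varepsilon)\in A$ for some $\varepsilon>0$. But $\ell=-\varepsilon$ at this point, a contradiction. ∎

**Remark 3.1.** In [11, Theorem 3.1] it is also assumed that $D$ is closed, $B$ is closed and bounded, $p\in\operatorname{int}D$, and $F$ is strictly $D$-convex at $x_0$. Since $D\ne Y$, such a $p$ is nonzero. Conditions $C_1$ and $C_3$ are those of [11]. Condition $C_2$ is printed there without mention of the domain, but the proof of [11, Lemma 3.1] chooses a point of $F(x)$ for every $x\in X$, and so uses $\operatorname{dom}(F)=X$. With this tacit hypothesis, Yu's theorem is a special case of Theorem 3.1.

It remains to consider an upper bound with no hypothesis on the domain. Strict $D$-convexity at $x_0$ is defined in [11] by
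$$\lambda F(x')+(1-\lambda)F(x_0)\subset F(\lambda x'+(1-\lambda)x_0)+\operatorname{int}D,\qquad 0<\lambda<1. \tag{3.2}$$
If $x'=x_0$ is allowed, as it is in print, then $y_0\in F(x_0)+\operatorname{int}D\subset F(x_0)+K_U$ for every $U\in\Omega$. This contradicts $y_0\in HE[F(x_0),B]$, so the literal statement holds vacuously. If (3.2) is required only for $x'\neq x_0$, as was presumably intended, then the following example shows that a hypothesis on the domain is necessary.

**Example 3.1.** Let $X=Y=\mathbb R$, $D=\mathbb R_+$, $B=\{1\}$, $p=1$ and $x_0=y_0=0$. Put $F(x)=\{-\sqrt x\}$ for $x\ge0$ and $F(x)=\emptyset$ for $x<0$. Then $F$ is $D$-convex, (3.2) holds for $x'\ne0$, $F(X)\subset-D$, and $0\in HE[F(0),B]$. Every $K_U$ equals $(0,\infty)$. A subgradient $\varphi(x)=cx$ would therefore satisfy $cx\le-\sqrt x$ for all $x>0$, which is impossible.

The next example shows why we dilate the cone before separating. A functional that supports the ordinary epigraph $\{(x,y):y\in F(x)+D\}$ need not give a Henig subgradient.

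**Example 3.2.** Let $X=\mathbb R$, $Y=\mathbb R^2$, $D=\mathbb R^2_+$, $B=\{(s,1-s):0\le s\le1\}$ and $p=(1,1)$. Put
$$F(x)=\{(x^2,x^2+x)\},\qquad x_0=0,\quad y_0=(0,0).$$
The hypotheses of Theorem 3.1 hold, and so does (3.2) for $x'\neq0$. The pair $\varphi=0$, $\psi(y)=y_1$ supports the epigraph at the origin, and the formula $-\varphi/\psi(p)$ of [11] gives the zero functional. However, every $K_U$ is a neighborhood of $(0,1)$, so
$$(x^2,x^2+x)=x\,(x,x+1)\in-K_U$$
for negative $x$ close to $0$. Hence $0\notin\partial_HF(x_0,y_0)_p$.

## 4. CONCLUDING REMARKS

The proof of Theorem 3.1 keeps the dilation fixed: any $U$ that witnesses $y_0\in HE[F(x_0),B]$ also serves in (3.1), for a suitable $\varphi$.

Moreover, the proof uses only that $K$ is open and convex and satisfies (2.1). It therefore applies to $K=\operatorname{int}H$ for any convex cone $H$ with $D\setminus\{0\}\subset\operatorname{int}H$. Thus, if $F$ is $D$-convex and satisfies one of $C_1$–$C_3$, if $p\in D\setminus\{0\}$, and if $y_0\in F(x_0)$ does not belong to $F(x_0)+\operatorname{int}H$, then there is $\varphi\in X^*$ with
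$$y_0+\varphi(x-x_0)p\notin F(x)+\operatorname{int}H\quad\text{for all }x\in X.$$
This gives the analogous existence result for globally proper efficiency, which was anticipated in [11, Section 4].
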